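# WORST-CASE INTEGRATED EFFICIENCY OF THE MEAN-VARIANCE ESTIMATOR OF CONDITIONAL QUANTILES IN LOCATION-SCALE MODELS

Claude

*Autonomous unpublished manuscript*

In this paper, we ask how much the mean-variance conditional quantile estimator of Fang, Li, and Yan (2021) is guaranteed to gain over the check-function estimator when the shape of the error distribution is unknown. We assume a correctly specified location-scale model, a smooth error density with more than four moments, and a common kernel and undersmoothed bandwidth. Asymptotic variances are integrated over all quantile levels in $(0,1)$. For interquantile ranges, the infimum of the relative efficiency over error distributions is exactly $\Lambda=1.86225\ldots$, the normalized mass of the Townes soliton. For the quantiles themselves, the efficiency always exceeds $3/2$, and its infimum is below $13/8$. Both lower bounds persist on sufficiently wide compact ranges of levels, uniformly under a moment bound.

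## 1. INTRODUCTION

A researcher who estimates conditional quantiles can treat each quantile level separately or tie the levels together through a model. A common way of tying them together is the nonparametric location-scale model

$$Y_i=m_0(X_i)+\sigma_0(X_i)\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$

with $\epsilon_i$ independent of $X_i$. Fang, Li, and Yan (2021), henceforth FLY, standardize $\epsilon_i$ to have mean zero and variance one. If $Q$ denotes its quantile function, the conditional quantiles are

$$q_\tau(x)=m_0(x)+\sigma_0(x)Q(\tau). \tag{2}$$

FLY estimate (2) from a kernel mean, a kernel standard deviation, and the quantiles of the residuals. We call this the mean-variance estimator. Its usual competitor minimizes a kernel-weighted check function (Fan, Hu, and Truong, 1994; Yu and Jones, 1998).

Existing comparisons of the two proceed level by level. Drawing on Racine and Li (2017), FLY (Remark 3.1) expect their estimator to do better when the errors are unbounded, and worse when the support is bounded and the density stays away from zero. Their simulations with exponential errors show that the ranking can also change with $\tau$. These comparisons give no guarantee to a user who does not know the error distribution.

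Such guarantees are familiar for location parameters. Hodges and Lehmann (1956) show that the efficiency of the Wilcoxon test relative to the $t$-test is never below $0.864$, and Chernoff and Savage (1958) obtain the bound one for normal scores. Zou and Yuan (2008) and Zhao and Xiao (2014) study how efficiently quantiles can be combined to estimate a mean regression. The mean-variance estimator goes in the opposite direction, using moments to estimate quantiles.

In this paper, we study its worst-case efficiency over the whole quantile curve. Write

$$J=\int_0^1\tau(1-\tau)Q'(\tau)^2\,d\tau,\qquad \kappa=E[\epsilon^4].$$

With a common kernel and undersmoothed bandwidth, the ratio of integrated asymptotic variances, check-function over mean-variance, is

$$e_1=\frac{4J}{\kappa+3}\quad\text{for quantiles},\qquad e_2=\frac{4(J-1)}{\kappa-1}\quad\text{for interquantile ranges}. \tag{3}$$

Over error distributions with a smooth density and more than four moments, we prove that

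$$\inf e_2=\Lambda=1.86225\ldots,\qquad \frac32\le\inf e_1<\frac{13}{8}. \tag{4}$$

Here $\Lambda=\int_0^\infty w(r)^2r\,dr$, where $w$ is the positive solution of

$$w''+w'/r-w+w^3=0,\qquad w'(0)=0,\quad w(\infty)=0. \tag{5}$$

This function is known in optics as the Townes soliton. It is unique (Kwong, 1989), strictly decreasing, and exponentially decaying. The numerical value of $\Lambda$ is from Weinstein (1983) and is not used in our proofs.

The bound $e_j\ge1$ follows from a projection property that is known without covariates. It underlies the Wasserstein goodness-of-fit tests of del Barrio et al. (1999) and del Barrio, Giné, and Utzet (2005), and it appears in Amari and Matsuda (2022, Theorem 3). The functional $J$ is the $J_2$ of Bobkov and Ledoux (2019). The projection property does not say how much variance is removed, and to our knowledge no distribution-free answer has been given.

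Proving (4) requires bounding the kurtosis by $J$. Since $J$ is the Dirichlet integral of an axially symmetric function on the two-dimensional sphere, the Ladyzhenskaya inequality of Ilyin, Laptev, and Zelik (2020) gives $\kappa\le(3\pi^2/8)J$; see Ilyin and Zelik (2022, Remark 2.1). Improving this constant would not be enough. Any valid bound $\kappa\le CJ$, combined with the classical bound $J\ge2$, yields at best about $1.10$ for $e_1$ and $1.21$ for $e_2$. The lower-order terms therefore matter. We control them through an exact decomposition of the kurtosis into two planar integrals and a nonpositive remainder.

Our results have three limitations. They assume that (1) is correct. They compare averages over levels, with one bandwidth for all levels. Finally, we determine the exact constant only for $e_2$.

Section 2 defines the estimators and losses, and Section 3 states the main results. Section 4 treats local linear smoothing with optimal bandwidths. Section 5 gives examples, and Section 6 concludes. The Appendix contains the proofs.

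## 2. METHODOLOGY

Fix a point $x$ in the interior of the support of $X$, and let $K_i=K((X_i-x)/h)$. The mean-variance estimator is built in two steps.

**Step 1.** From pilot estimates of $m_0$ and $\sigma_0$, form standardized residuals and their empirical quantile function $\hat Q$.

**Step 2.** Compute

$$\hat m(x)=\frac{\sum_iK_iY_i}{\sum_iK_i},\qquad \hat\sigma^2(x)=\frac{\sum_iK_i\{Y_i-\hat m(X_i)\}^2}{\sum_iK_i},\qquad \hat q_\tau(x)=\hat m(x)+\hat\sigma(x)\hat Q(\tau).$$

The check-function estimator $\check q_\tau(x)$ is the smallest minimizer of $\sum_iK_i\rho_\tau(Y_i-q)$ over $q$, where $\rho_\tau(u)=u(\tau-\mathbf 1\{u\le0\})$.

For an interval $\mathcal T\subset(0,1)$ and an error curve $d(\tau)$, we use two losses:

$$\ell_1^{\mathcal T}(d)=\int_{\mathcal T}d(\tau)^2d\tau,\qquad \ell_2^{\mathcal T}(d)=\frac12\int_{\mathcal T}\int_{\mathcal T}\{d(\tau)-d(\tau')\}^2d\tau\,d\tau'=|\mathcal T|\int_{\mathcal T}d^2-\Big(\int_{\mathcal T}d\Big)^2.$$

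The first measures errors in the quantiles. The second measures errors in the ranges $q_\tau(x)-q_{\tau'}(x)$, such as the 90–10 gap used to describe wage inequality. We omit $\mathcal T$ when $\mathcal T=(0,1)$.

## 3. ASYMPTOTIC THEORY

Our conditions are essentially those of FLY.

**Assumption 3.1.** (i) The pairs $(X_i,\epsilon_i)$ are i.i.d., $\epsilon_i$ is independent of $X_i$, and (1) holds. (ii) The support of $X$ is a compact interval. On it, $m_0$, $\sigma_0$, and the density $f$ of $X$ are twice continuously differentiable, and $\sigma_0$ and $f$ are positive.

**Assumption 3.2.** $K$ is a bounded symmetric density that vanishes outside $(-1,1)$ and is twice continuously differentiable inside.

**Assumption 3.3.** (i) The distribution $F$ of $\epsilon$ has mean zero and variance one, and $E|\epsilon|^{4+\eta}<\infty$ for some $\eta>0$. (ii) Its support is an interval $\mathcal E$. Its density $f_\epsilon$ is positive in the interior of $\mathcal E$, has a bounded continuous derivative on $\mathcal E$, and satisfies $\sup_u|uf_\epsilon(u)|<\infty$.

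**Assumption 3.4.** (i) $h=cn^{-\gamma}$, with $c>0$ and $\gamma\in(1/5,1/3)$. (ii) $\sup_{\mathcal T}|\hat Q-Q|=o_p(n^{-2/5})$ for every compact $\mathcal T\subset(0,1)$.

Assumption 3.4(i) is the undersmoothing that FLY use for inference. Assumption 3.4(ii) is the conclusion of their Proposition B.1, and it is all that we need from Step 1.

Let $\mathcal F$ be the class of distributions satisfying Assumption 3.3. Let $\mathcal F_0\subset\mathcal F$ contain those with compact support and a density bounded away from zero on it. Put $\nu_0=\int K^2$ and $a_n=\{nhf(x)/(\nu_0\sigma_0^2(x))\}^{1/2}$. We begin with the kernel version of the projection property.

**PROPOSITION 3.1.** *Under Assumptions 3.1–3.4, for every compact interval $\mathcal T\subset(0,1)$,*

$$a_n\big(\hat q_\cdot(x)-q_\cdot(x),\ \check q_\cdot(x)-q_\cdot(x)\big)\xrightarrow{L}(\mathbb G,\mathbb H)\quad\text{in }\ell^\infty(\mathcal T)^2,$$

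*where $\mathbb H=Q'\,\mathbb B$ for a Brownian bridge $\mathbb B$, and*

$$\mathbb G(\tau)=Z_1+Z_2Q(\tau),\qquad Z_1=\int_0^1\mathbb H,\qquad Z_2=\int_0^1\mathbb HQ.$$

*Moreover, $E[Z_1^2]=1$ and $E[Z_2^2]=(\kappa-1)/4$.*

The normalization of FLY says precisely that $1$ and $Q$ are orthonormal in $L^2(0,1)$. Thus $\mathbb G$ is the orthogonal projection of $\mathbb H$ onto their span, which gives a sample-by-sample comparison.

**COROLLARY 3.1.** *Under Assumptions 3.1–3.4, for $j=1,2$ and $\mathcal T=[\delta,1-\delta]$,*

$$\lim_{\delta\downarrow0}\ \liminf_{n\to\infty}P\Big(\ell_j^{\mathcal T}\big(\hat q_\cdot(x)-q_\cdot(x)\big)<\ell_j^{\mathcal T}\big(\check q_\cdot(x)-q_\cdot(x)\big)\Big)=1.$$

To measure the size of the gain, define the relative efficiencies

$$e_j(F,\mathcal T)=\frac{E[\ell_j^{\mathcal T}(\mathbb H)]}{E[\ell_j^{\mathcal T}(\mathbb G)]},\qquad e_j(F)=e_j(F,(0,1)).$$

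By monotone convergence, $e_j(F)$ is the limit of $e_j(F,[\delta,1-\delta])$ as $\delta\downarrow0$. By Proposition 3.1, it is given by (3). It equals $+\infty$ when $J=\infty$.

**THEOREM 3.1.** *(i) Every $F\in\mathcal F$ satisfies $e_2(F)>\Lambda$, and*

$$\inf_{F\in\mathcal F}e_2(F)=\inf_{F\in\mathcal F_0}e_2(F)=\Lambda.$$

*The infimum is approached, as $k\to\infty$, by the standardized distribution of $-w(\sqrt{kV})$, where $V$ is uniform on $[0,1]$ and $w$ solves (5).*

*(ii) Every $F\in\mathcal F$ satisfies $e_1(F)>3/2$, and some $F\in\mathcal F_0$ satisfies $e_1(F)<13/8$.*

The same lower bounds hold on wide enough compact ranges, where Proposition 3.1 applies directly.

**COROLLARY 3.2.** *For every $\eta>0$ and $M<\infty$, there is $\delta>0$ such that*

$$e_1(F,\mathcal T)>3/2\quad\text{and}\quad e_2(F,\mathcal T)>\Lambda$$

*for all intervals $\mathcal T\supset[\delta,1-\delta]$ and all $F\in\mathcal F$ with $E|\epsilon|^{4+\eta}\le M$.*

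**Remark 3.1.** Theorem 3.1 covers $\mathcal F_0$, the class in which the check-function estimator was expected to be better. It can be better at particular levels, but never on average over $(0,1)$. FLY's Remark 3.1 also considers estimating $\sigma_0$ at a faster rate than $m_0$. Then $\mathbb G$ reduces to $Z_1$, and the efficiency for quantiles is $J$. By Lemma A.1(ii), this is at least two, with equality only for uniform errors.

**Remark 3.2.** The moment bound in Corollary 3.2 cannot be dropped. Fix a compact $\mathcal T$, and let $Q_k$ be the standardization of $t+k^{1/3}t^k$. On $\mathcal T$, $Q_k$ and $Q_k'$ converge uniformly to their counterparts for uniform errors, while $\kappa\to\infty$. Hence both efficiencies on $\mathcal T$ tend to zero.

**Remark 3.3.** The guarantee depends on how location and scale are estimated. Suppose that they are obtained instead from $\check q_{1/2}(x)$ and $\check q_{3/4}(x)-\check q_{1/4}(x)$, in the spirit of the quantile normalization of He (1997). Even with $Q$ known, the limiting $\ell_2$ loss is

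$$\{\mathbb H(3/4)-\mathbb H(1/4)\}^2/\{Q(3/4)-Q(1/4)\}^2.$$

Start from uniform errors, add to $Q'$ a smooth bump at $3/4$ of height $k$ and width $k^{-3}$, and standardize. Then $J\to2$, while the expected loss diverges. Since $\ell_1\ge\ell_2$, this estimator has worst-case efficiency zero under both losses, although it uses the same model.

## 4. THE LOCAL LINEAR CASE

When $h$ is of order $n^{-1/5}$, bias matters. The local linear versions of the two estimators have the same centered limits $\mathbb G$ and $\mathbb H$ as before. With $\mu_2=\int u^2K(u)du$ and dots denoting derivatives at $x$, their respective leading biases are

$$\frac{\mu_2h^2}{2}\Big\{\ddot m_0+\Big(\ddot\sigma_0+\frac{\dot\sigma_0^2}{\sigma_0}\Big)Q(\tau)\Big\}\qquad\text{and}\qquad\frac{\mu_2h^2}{2}\big\{\ddot m_0+\ddot\sigma_0Q(\tau)\big\}. \tag{6}$$

See FLY (Section 5) for the first estimator, and Fan et al. (1994) and Qu and Yoon (2015) for the second.

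The extra term in the first bias is easy to remove. Let $\hat s$ be a consistent estimator of $\dot\sigma_0(x)/\sigma_0(x)$, such as the one supplied by the local linear fit, and set

$$\tilde q_\tau(x)=\hat m_{LL}(x)+\hat\sigma_{LL}(x)\exp(-\mu_2h^2\hat s^2/2)\,\hat Q(\tau).$$

This curve is still monotone in $\tau$. By the first-order risk of an estimator, we mean the expected loss computed from its leading bias and its Gaussian limit.

**PROPOSITION 4.1.** *Suppose that the limit results above hold and that $\ddot\sigma_0(x)\ne0$. Give each estimator the single bandwidth that minimizes its first-order $\ell_j^{\mathcal T}$ risk. Then the ratio of the risk of the local linear check-function estimator to that of $\tilde q$ is $e_j(F,\mathcal T)^{4/5}$.*

For $F$ and $\mathcal T$ as in Corollary 3.2, this ratio exceeds $(3/2)^{4/5}\approx1.38$ for quantiles and $\Lambda^{4/5}\approx1.64$ for interquantile ranges.

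## 5. NUMERICAL EXAMPLES

Table 1 evaluates (3) by direct integration.

**TABLE 1.** Integrated efficiency of the mean-variance estimator

| Error before standardization | $J$ | $\kappa$ | $e_1$ | $e_2$ |
|---|---|---|---|---|
| $V$ | 2.000 | 1.800 | 1.667 | 5.000 |
| $3(2V-1)+(2V-1)^3$ | 2.053 | 2.057 | 1.624 | 3.983 |
| $\sqrt V$ | 2.250 | 2.400 | 1.667 | 3.571 |
| $e^{10V}$ | 5.625 | 8.979 | 1.878 | 2.319 |
| $e^{100V}$ | 50.51 | 98.69 | 1.987 | 2.027 |

*Note:* $V$ is uniform on $[0,1]$.

For uniform errors, the check-function estimator has the smaller variance at levels outside approximately $[0.127,0.873]$. Its integrated variance is nevertheless two-thirds larger.

For exponential errors, $J=\infty$, but the divergence is slow. The efficiency $e_1(F,[\delta,1-\delta])$ is $1.28$, $1.48$, and $2.05$ at $\delta=0.1$, $0.01$, and $0.001$. Thus the range in Corollary 3.2 may need to be wide.

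## 6. CONCLUSION

In a correctly specified location-scale model with a common bandwidth, the mean-variance estimator removes more than one-third of the integrated asymptotic variance of the check-function estimator, for every error distribution in $\mathcal F$. For interquantile ranges, the guaranteed fraction is exactly $1-1/\Lambda$, or about 46%.

The exact value of $\inf e_1$ remains open. So does the corresponding comparison when the bandwidth may vary with the quantile level.

## APPENDIX

### A. Some Useful Lemmas

Throughout, $p(t)=t(1-t)$ and $C=4/\Lambda$. Integrals in $t$ are over $(0,1)$, and integrals in $s$ are over $(0,\infty)$. Let $\varphi_k(t)=\sqrt{2k+1}\,P_k(2t-1)$ be the orthonormal Legendre polynomials, which satisfy $-(p\varphi_k')'=k(k+1)\varphi_k$. The first lemma collects classical facts.

**LEMMA A.1.** *Let $u$ be locally absolutely continuous on $(0,1)$.*

*(i) If $\int\sqrt p\,|u'|<\infty$, then*

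$$u(t)-\int u=\int_0^1(r-\mathbf 1\{t\le r\})u'(r)\,dr. \tag{A.1}$$

*(ii) If $\int pu'^2<\infty$, then*

$$\Big\|u-\int u\Big\|_4^2\le\pi\int pu'^2,\qquad \int pu'^2\ge\sum_{k\ge1}k(k+1)\Big(\int u\varphi_k\Big)^2.$$

**Proof.** The right side of (A.1) has derivative $u'$ and, by Fubini's theorem, mean zero. This proves (i).

The kernel in (A.1) has $L^4(dt)$ norm at most $p(r)^{1/4}$. The first inequality in (ii) follows from the inequalities of Minkowski and Cauchy–Schwarz, since $\int p^{-1/2}=\pi$. Integrating (A.1) against $\varphi_k$ gives $\int pu'\varphi_k'=k(k+1)\int u\varphi_k$. The second inequality is then Bessel's inequality for the orthonormal system $\sqrt p\,\varphi_k'/\sqrt{k(k+1)}$. □

**LEMMA A.2.** *(i) For $\psi\in C^1[0,\infty)$ with $\int\psi^2<\infty$ and $\int s\psi'^2<\infty$,*

$$\int\psi^4ds\le C\int\psi^2ds\int s\psi'^2ds, \tag{A.2}$$

*with equality for $\psi(s)=w(\sqrt s)$. (ii) $\Lambda>9/5$, so that $C<20/9$.*

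**Proof.** Weinstein (1983) shows that

$$\|\phi\|_4^4\le(\pi\Lambda)^{-1}\|\phi\|_2^2\|\nabla\phi\|_2^2,\qquad \phi\in H^1(\mathbf R^2),$$

with equality for $w(|z|)$ and its dilations. Take $\phi(z)=\psi(\pi|z|^2)$. Then $\int\phi^kdz=\int\psi^kds$ and $\|\nabla\phi\|_2^2=4\pi\int s\psi'^2ds$, which proves (i).

For (ii), we use Del Pino and Dolbeault (2002, Theorem 1). For $r>1$, the ratio $\|\phi\|_{2r}^{2r}/(\|\nabla\phi\|_2^{r-1}\|\phi\|_{r+1}^{r+1})$ on $\mathbf R^2$ is maximized by $(1+|z|^2)^{-1/(r-1)}$ and its dilations. Take $r=1+2/N$ and evaluate the ratio at $\psi(s)=(1+s)^{-N/2}$. For $\psi\ge0$, this gives

$$\int\psi^{2+4/N}\le\Big(\frac N{N+1}\Big)^{1-1/N}\Big(4\int s\psi'^2\Big)^{1/N}\int\psi^{2+2/N}.$$

Apply this to $\psi(s)=w(\sqrt s)$ successively for $N=2,4,8,\dots$. The exponents $1/N$ sum to one, and $\int\psi^{2+2/N}\to\int\psi^2$. Comparison with the equality in (A.2) yields

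$$\log\Lambda\ge\sum_{N=2,4,8,\dots}\Big(1-\frac1N\Big)\log\Big(1+\frac1N\Big).$$

Since $\log(1+1/N)\ge2/(2N+1)$, each term is at least $2(N-1)/\{N(2N+1)\}$, which is at least $1/N-3/(2N^2)$. Keep the term $N=2$, use the first bound for $N=4,8$, and use the second for $N\ge16$. Then

$$\log\Lambda\ge\frac12\log\frac32+\frac16+\frac7{68}+\frac{15}{128}>0.589>\log\frac95.\qquad\square$$

In the next three lemmas, $Q\in C^1[0,1]$, $Q'>0$, $\int Q=0$, and $\int Q^2=1$. Define

$$L(t)=\int_t^1(1-r)Q'(r)dr,\qquad R(t)=\int_0^trQ'(r)dr,\qquad U(t)=tL(t)+(1-t)R(t).$$

By (A.1) and differentiation,

$$Q=R-L,\qquad U'=-Q,\qquad R'=-\frac t{1-t}L',\qquad UQ'=LR'-RL'. \tag{A.3}$$

Also, $L=O((1-t)^2)$ and $R=O(t^2)$, so all boundary terms below vanish. Put

$$A_L=\int\frac{L^4}{(1-t)^2},\qquad A_R=\int\frac{R^4}{t^2},\qquad S=12\int L^2RR',$$

$$D_L=\int t(1-t)^3Q'^2,\qquad D_R=\int t^3(1-t)Q'^2,\qquad I=\int p^2Q'^2.$$

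The reflection $Q(t)\mapsto-Q(1-t)$ interchanges $(A_L,D_L)$ and $(A_R,D_R)$. It preserves $\kappa$, $J$, and $I$. It also preserves $S$, because $S=6\int L^2(R^2)'=-6\int R^2(L^2)'$.

**LEMMA A.3.** *We have*

$$\kappa=A_L+A_R-S,\qquad J=D_L+D_R+2I,\qquad A_L\le CD_L,\qquad A_R\le CD_R.$$

*The function $\psi(s)=L(s/(1+s))$ satisfies*

$$\int\psi^2=1,\qquad\int\psi^4=A_L,\qquad\int s\psi'^2=D_L,\qquad\int s^2\psi'^2=I. \tag{A.4}$$

The substitution $s=t/(1-t)$ is Doob's (1949) time change for the Brownian bridge. The first identity in (A.4) is the known formula for the variance in terms of mean residual life (Hall and Wellner, 1981).

**Proof.** Since $(t/(1-t))'=(1-t)^{-2}$, integration by parts and (A.3) give

$$\int\frac{L^k}{(1-t)^2}=k\int L^{k-1}R',\qquad k=2,4.$$

In particular, $A_L=4\int L^3R'$, and by reflection $A_R=-4\int R^3L'$. Next,

$$1=\int Q^2=\int UQ'=\int(LR'-RL')=2\int LR'=\int\frac{L^2}{(1-t)^2}.$$

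Now (A.4) follows from $ds=(1-t)^{-2}dt$ and $\psi'(s)=-(1-t)^3Q'(t)$. Inequality (A.2) gives $A_L\le CD_L$, and reflection gives $A_R\le CD_R$. The formula for $J$ follows from $(1-t)^2+t^2+2p=1$.

Finally,

$$\kappa=3\int Q^2UQ'=3\int(R-L)^2(LR'-RL').$$

Expand the product, and use

$$\int L^2RL'=-\frac13\int L^3R',\qquad\int R^2LR'=-\frac13\int R^3L',\qquad\int R^2LL'=-\int L^2RR'.$$

The result is $\kappa=4\int L^3R'-4\int R^3L'-12\int L^2RR'$. □

**LEMMA A.4.** *With $\psi$ as in Lemma A.3 and $c_1=\int Q\varphi_1$,*

$$S\ge2\int s\psi^4ds\qquad\text{and}\qquad S\ge\frac9{16}c_1^4.$$

**Proof.** Put $a=tL\ge0$ and $b=(1-t)R\ge0$. By (A.3) and two integrations by parts,

$$S=-4\int(L^3)'\frac{tR}{1-t}=4\int\frac{L^3R}{(1-t)^2}+2\int\frac{tL^4}{(1-t)^3}=\int\frac{4a^3b+2a^4}{p^3}.$$

Since $\int tL^4(1-t)^{-3}dt=\int s\psi^4ds$, the first claim follows.

Averaging the last expression with its reflection gives $S=\int(a^4+2a^3b+2ab^3+b^4)p^{-3}$. Moreover,

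$$8(a^4+2a^3b+2ab^3+b^4)-3(a+b)^4=(a-b)^2(5a^2+14ab+5b^2)\ge0.$$

As $a+b=U$, Hölder's inequality yields

$$S\ge\frac38\int\frac{U^4}{p^3}\ge\frac38\,\frac{(\int U)^4}{(\int p)^3}.$$

Now use $\int p=1/6$ and $\int U=\int(t-1/2)Q=c_1/(2\sqrt3)$. □

**LEMMA A.5.** *With $\theta=A_L/D_L$, we have $2\theta I+S\ge\theta/2+\theta^2/24$.*

**Proof.** Let $g(y)=e^{y/2}\psi(e^y)$, which vanishes at $\pm\infty$, and let $g_*=\max g$. By (A.4), the identity $\int s\psi\psi'=-1/2$, and Lemma A.4,

$$\int_{\mathbf R}g'^2=\int\Big(\frac\psi2+s\psi'\Big)^2ds=I-\frac14,\qquad\int_{\mathbf R}g^4=\int s\psi^4ds\le\frac S2.$$

Since $s\psi^2\le g_*^2$, the Cauchy–Schwarz inequality gives

$$A_L=-4\int s\psi^3\psi'\le4D_L^{1/2}\Big(\int s\psi^6\Big)^{1/2}\le4g_*(D_LA_L)^{1/2}.$$

Hence $g_*\ge\sqrt\theta/4$. Because $g$ rises from zero to $g_*$ and returns to zero, $\int g^2|g'|\ge2g_*^3/3$. Therefore,

$$2\theta\Big(I-\frac14\Big)+S\ge2\int_{\mathbf R}(\theta g'^2+g^4)\ge4\sqrt\theta\int_{\mathbf R}g^2|g'|\ge\frac83\sqrt\theta\,g_*^3\ge\frac{\theta^2}{24}.\qquad\square$$

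### B. Proofs of Main Results

The lower bounds in Theorem 3.1 come from two kurtosis inequalities.

**PROPOSITION B.1.** *Let $Q$ be nondecreasing and locally absolutely continuous on $(0,1)$, with $\int Q=0$, $\int Q^2=1$, and $J<\infty$. Then*

$$\kappa-1\le\frac4\Lambda(J-1)-\frac1{11}, \tag{B.1}$$

$$\kappa+3\le\frac83J-\frac1{100}. \tag{B.2}$$

**Proof.** Approximate $Q'$ in $L^2(p\,dt)$ by positive continuous functions on $[0,1]$. By Lemma A.1(ii), their mean-zero primitives converge to $Q$ in $L^4$. After standardization, both $J$ and $\kappa$ converge. We may therefore assume that Lemmas A.3–A.5 apply.

*Proof of (B.1).* After a reflection if necessary, $A_R/D_R\le\theta=A_L/D_L\le C$. By Lemmas A.3 and A.5,

$$\kappa\le\theta(J-2I)-S\le\theta J-\frac\theta2-\frac{\theta^2}{24}.$$

Since $J\ge2$ by Lemma A.1(ii), and $C<20/9$, the right side increases in $\theta$ on $[0,C]$. Setting $\theta=C$ gives

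$$\kappa-1\le C(J-1)-\Big(1-\frac C2+\frac{C^2}{24}\Big).$$

The last bracket decreases in $C$ on $[0,6]$. At $C=20/9$, it equals $23/243>1/11$.

*Proof of (B.2).* Let $c_k=\int Q\varphi_k$, so that $\sum_{k\ge1}c_k^2=1$. Lemmas A.2 and A.3 give $\kappa\le\frac{20}9(J-2I)-S$. Lemma A.4 gives $S\ge\frac9{16}(2c_1^2-1)$. Hence

$$\frac83J-\kappa-3\ge\frac49J+\frac{40}9I+\frac98c_1^2-\frac{57}{16}. \tag{B.3}$$

Direct differentiation shows that

$$-(p\varphi_0)'=\frac{\varphi_1}{\sqrt3},\qquad-(p\varphi_1)'=\sqrt{\frac35}\,\varphi_2,\qquad-(p\varphi_2)'=\frac1{\sqrt5}\Big(\frac{6\varphi_3}{\sqrt7}-\frac{\varphi_1}{\sqrt3}\Big).$$

Since $\int pQ'\varphi_k=-\int Q(p\varphi_k)'$, Bessel's inequality for the function $pQ'$ gives

$$I\ge\frac13c_1^2+\frac35c_2^2+\frac15\Big(\frac{6c_3}{\sqrt7}-\frac{c_1}{\sqrt3}\Big)^2.$$

Insert this bound and $J\ge\sum k(k+1)c_k^2$ into (B.3), and write $57/16$ as $(57/16)\sum c_k^2$. The right side of (B.3) is then at least

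$$\frac{11}{48}c_1^2-\frac{32}{3\sqrt{21}}c_1c_3+\frac{2131}{336}c_3^2+\frac{85}{48}c_2^2+5\sum_{k\ge4}c_k^2.$$

This quadratic form is at least $\sum c_k^2/100=1/100$, because

$$\Big(\frac{11}{48}-\frac1{100}\Big)\Big(\frac{2131}{336}-\frac1{100}\Big)>0.219\times6.33>\frac{256}{189}=\Big(\frac{16}{3\sqrt{21}}\Big)^2.\qquad\square$$

**Proof of Proposition 3.1:** For $g\in L^2(F)$, let

$$\mathbb W_n(g)=\{nh\nu_0f(x)\}^{-1/2}\sum_iK_i\{g(\epsilon_i)-Eg(\epsilon)\}.$$

By Lindeberg's theorem, the finite-dimensional distributions of $\mathbb W_n$ converge to those of a centered Gaussian process $\mathbb W$ with covariance $\operatorname{Cov}(g(\epsilon),\tilde g(\epsilon))$.

Put $g_1(u)=u$ and $g_2(u)=u^2/2$. Under undersmoothing, the standard linear expansions of the kernel mean and standard deviation read

$$a_n\{\hat m(x)-m_0(x)\}=\mathbb W_n(g_1)+o_p(1),\qquad a_n\{\hat\sigma(x)-\sigma_0(x)\}=\mathbb W_n(g_2)+o_p(1);$$

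see FLY (Lemma A.2 and the proof of Theorem 3.1). Together with Assumption 3.4(ii), they give, uniformly on $\mathcal T$,

$$a_n\{\hat q_\tau(x)-q_\tau(x)\}=\mathbb W_n(g_1)+Q(\tau)\mathbb W_n(g_2)+o_p(1). \tag{B.4}$$

For the check-function estimator, put

$$\zeta_i=\frac{Y_i-m_0(x)}{\sigma_0(x)},\qquad\check F(u)=\frac{\sum_iK_i\mathbf 1\{\zeta_i\le u\}}{\sum_iK_i},$$

so that $\check q_\tau(x)=m_0(x)+\sigma_0(x)\check F^{-1}(\tau)$. Choose a compact interval $\mathcal I$ in the interior of $\mathcal E$ that contains $Q(\mathcal T)$ in its interior. The function $G(u,x')=P(\zeta_i\le u\mid X_i=x')$ is twice continuously differentiable near $\mathcal I\times\{x\}$, and $G(u,x)=F(u)$. By Taylor's formula and the symmetry of $K$, uniformly on $\mathcal I$,

$$\frac{\sum_iK_i\{G(u,X_i)-F(u)\}}{\sum_iK_i}=O_p\big(h^2+\sqrt{h/n}\big)=o_p(a_n^{-1}).$$

It remains to consider the centered process

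$$\mathbb Z_n(u)=\{nh\nu_0f(x)\}^{-1/2}\sum_iK_i\big[\mathbf 1\{\zeta_i\le u\}-G(u,X_i)\big],\qquad u\in\mathcal I.$$

The functions $h^{-1/2}K_i[\mathbf 1\{\zeta_i\le u\}-G(u,X_i)]$ have an envelope that is $O(h^{-1/2})=o(\sqrt n)$ and has bounded second moment. Their increments have second moment $O(|u-u'|)$. By monotonicity of the two terms in $u$, their $L^2$ bracketing numbers are $O(\varepsilon^{-2})$, uniformly in $n$. For fixed $u$, the difference $\mathbb Z_n(u)-\mathbb W_n(\mathbf 1\{\cdot\le u\})$ has mean zero and variance $O(h)$.

Theorem 19.28 of van der Vaart (1998) therefore shows that $\mathbb Z_n$ converges in $\ell^\infty(\mathcal I)$ to $u\mapsto\mathbb W(\mathbf 1\{\cdot\le u\})$. The convergence is joint with (B.4). Since $\sum_iK_i/(nh)\to f(x)$ in probability, the delta method for the inverse map (van der Vaart, 1998, Lemma 21.4) gives the limit $\mathbb H=Q'\mathbb B$, with $\mathbb B(\tau)=-\mathbb W(\mathbf 1\{\cdot\le Q(\tau)\})$.

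Finally, the moment assumption implies

$$\int\sqrt p\,(1+|Q|)Q'=\int_{\mathbf R}\sqrt{F(u)\{1-F(u)\}}\,(1+|u|)\,du<\infty.$$

Thus $\int|\mathbb H|(1+|Q|)<\infty$ almost surely. Applying (A.1) to $g_j\circ Q$ gives

$$g_j(\epsilon)-Eg_j(\epsilon)=\int_0^1\big(\tau-\mathbf 1\{\epsilon\le Q(\tau)\}\big)g_j'(Q(\tau))Q'(\tau)\,d\tau$$

as a Bochner integral in $L^2(F)$. Because $\mathbb W$ is a bounded linear map on $L^2(F)$, we obtain $\mathbb W(g_1)=Z_1$ and $\mathbb W(g_2)=Z_2$. Their variances are $\operatorname{Var}(\epsilon)=1$ and $\operatorname{Var}(\epsilon^2/2)=(\kappa-1)/4$. □

**Proof of Corollary 3.1:** By orthogonality, $\ell_j(\mathbb H)=\ell_j(\mathbb G)+\int(\mathbb H-\mathbb G)^2$, where both sides may be infinite and $\ell_j(\mathbb G)$ is finite. At three distinct levels, $\mathbb H$ has a nonsingular Gaussian law, whereas $\mathbb G$ lies in a fixed plane. By continuity of the paths, $\ell_j(\mathbb G)<\ell_j(\mathbb H)$ almost surely. Monotone convergence then gives $P(\ell_j^{\mathcal T}(\mathbb G)<\ell_j^{\mathcal T}(\mathbb H))\to1$ as $\delta\downarrow0$. The strict inequality defines an open set of pairs of paths, so the portmanteau theorem completes the proof. □

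**Proof of Theorem 3.1:** Every $F\in\mathcal F$ has $1<\kappa<\infty$. The lower bounds are immediate if $J=\infty$. Otherwise, they follow from (3) and Proposition B.1.

For sharpness in (i), let $\psi(s)=w(\sqrt s)$. Since $w$ extends to a smooth even function, $\psi$ is smooth on $[0,\infty)$. Its derivative is negative for $s>0$. At zero, (5) gives $\psi'(0)=\{w(0)-w(0)^3\}/4$. This is also negative, because $w(0)=1$ would force $w\equiv1$. Hence the standardization of $t\mapsto-\psi(kt)$ is the quantile function of some $F_k\in\mathcal F_0$. As $k\to\infty$,

$$\int_0^1\psi(kt)^jdt\sim\frac1k\int\psi^jds\quad(j=1,\dots,4),$$

$$\int_0^1p(t)k^2\psi'(kt)^2dt=\int_0^ks\Big(1-\frac sk\Big)\psi'^2ds\to\int s\psi'^2ds.$$

The mean is $O(1/k)$, so centering does not affect the second and fourth moments to first order. Therefore,

$$J(F_k)\sim k\frac{\int s\psi'^2}{\int\psi^2},\qquad\kappa(F_k)\sim k\frac{\int\psi^4}{(\int\psi^2)^2}.$$

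By the equality in (A.2), $e_2(F_k)\to4/C=\Lambda$.

For the example in (ii), standardize $u=3z+z^3$, where $z=2t-1$. We have

$$\int u^2=\frac{152}{35},\qquad\int pu'^2=\frac{312}{35},\qquad\int u^4=\frac{81}5+\frac{108}7+6+\frac{12}{11}+\frac1{13}.$$

Thus $J=39/19$ and $\kappa>2.057$, which gives $e_1<1.624<13/8$. □

**Proof of Corollary 3.2:** Suppose that the claim fails. Then, along a sequence $k\to\infty$, the same one of the two inequalities fails for intervals $\mathcal T_k\supset[1/k,1-1/k]$ and distributions $F_k$ satisfying the moment bound.

The quantile functions $Q_k$ are monotone and locally uniformly bounded. By Helly's theorem, a subsequence converges almost everywhere to a nondecreasing $Q$. The moment bound gives convergence in $L^4$. Hence $\int Q=0$, $\int Q^2=1$, and $\kappa_k\to\kappa=\int Q^4$.

Put $J_k=\int_{\mathcal T_k}pQ_k'^2$. The covariance function of $\mathbb H$ is nonnegative, so $\operatorname{Var}(\int_{\mathcal T_k}\mathbb H)\le\operatorname{Var}(Z_1)=1$. Also, $\ell_j^{\mathcal T_k}(\mathbb G)\le\ell_j(\mathbb G)$. The assumed failure therefore implies, respectively,

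$$J_k\le\frac32\cdot\frac{\kappa_k+3}4\qquad\text{or}\qquad|\mathcal T_k|J_k-1\le\Lambda\frac{\kappa_k-1}4.$$

In either case, $J_k$ is bounded. By weak compactness of $Q_k'$ in $L^2$ on compact subintervals, $Q$ is locally absolutely continuous and $\int pQ'^2\le\liminf J_k$. Passing to the limit contradicts (B.2) in the first case and (B.1) in the second. □

**Proof of Proposition 4.1:** The correction changes the mean-variance estimator by $-\mu_2h^2\dot\sigma_0^2Q(\tau)/(2\sigma_0)+o_p(h^2)$. By (6), both estimators then have leading bias $h^2\beta$, where $\beta=\mu_2(\ddot m_0+\ddot\sigma_0Q)/2$. Their first-order risks are

$$h^4\ell_j^{\mathcal T}(\beta)+\frac{\nu_0\sigma_0^2(x)}{nhf(x)}\,v,$$

with $v=E[\ell_j^{\mathcal T}(\mathbb G)]$ for $\tilde q$ and $v=E[\ell_j^{\mathcal T}(\mathbb H)]$ for the check-function estimator. Since $\ddot\sigma_0(x)\ne0$, we have $\ell_j^{\mathcal T}(\beta)>0$. The minimum over $h$ is $v^{4/5}$ times a factor common to both estimators. □
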